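# Information Sharing between Two Competitors: A Short Proof of the Participation Conditions through Price Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

Two competitors pool their information about a demand shock only if neither loses by doing so. Çelik, Çavdar and Pazour (2026) analyze this decision in a single-market Cournot duopoly with linear demand, quadratic costs, and a positive shock that each firm detects independently and without false alarms. They determine when identical firms participate, and which firm limits participation when the firms differ only in cost or only in detection probability. Their proofs use computer algebra and a separate solution for equilibria in which a firm stops producing. We give a short proof of all four of their propositions that needs neither. Each firm's output is proportional to the positive part of its price forecast, and the two forecasts can be compared without solving the game. This one comparison covers both kinds of asymmetry. It also shows that a firm with both the higher cost and the higher detection probability is the one that limits participation.

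**Keywords:** information sharing, Cournot competition, participation bottleneck, price forecast.

## 1 Introduction

A firm that detects a surge in demand can expand before its competitor does. By agreeing in advance to exchange such observations, it learns of more surges but never has one to itself. Whether the exchange pays depends on how often each firm detects a surge and how cheaply each can respond.

Çelik et al. (2026) study this trade-off for firms deciding whether to join an information-sharing platform. Their main theoretical result describes participation for two firms in one market, with linear demand, quadratic costs, and a positive shock that is detected independently and without false alarms. It consists of four propositions:

1. Identical firms participate exactly when one of three threshold conditions holds.
2. With equal detection probabilities, participation does not depend on market size or shock magnitude.
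3. With equal detection probabilities, the higher-cost firm is the *bottleneck*: if it weakly gains from sharing, its competitor strictly gains.
4. With equal costs, the firm with the higher detection probability is the bottleneck.

Most of the work lies in the last two statements, which have unrelated proofs. For the third, the authors compare two long polynomials in four variables, using Mathematica to expand a factor of their difference into 252 positive terms. For the fourth, the better-informed firm may produce nothing when it has no signal. They therefore compute an interior and a boundary equilibrium, find the threshold separating them, and locate a root of the profit difference relative to that threshold.

This paper proves all four statements on the same parameter domain and makes three contributions. First, we obtain both bottleneck results from one comparison of the firms' price forecasts. The comparison computes no equilibrium quantity and does not determine whether the equilibrium is interior. Second, the same argument allows one firm to have both the higher cost and the higher detection probability, a case outside the original propositions. Third, for equal detection probabilities, we use the classical linear solution to express the gain from sharing in one line. For identical firms, the three threshold conditions then reduce to a single inequality.

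Section 2 discusses earlier work, Section 3 sets out the model, Section 4 states the results, and Section 5 concludes. The appendices contain complete proofs, which rely on no result of Çelik et al. (2026).

## 2 Literature Review

Three lines of work bear on our argument: linear models of information sharing, profit comparisons between differently informed firms, and models of platform participation.

### 2.1 *Information Sharing in Linear Oligopoly Models*

Vives (1984), Gal-Or (1985) and Li (1985) study firms that commit to a sharing policy before receiving their signals. Kirby (1988) shows that sufficiently convex costs can make sharing demand information profitable for Cournot competitors, and Raith (1996) unifies much of this literature. When conditional expectations are linear and quantities are unconstrained, one can find linear equilibrium strategies by matching coefficients and read profits from second moments of output. The method goes back to Radner (1962).

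Our treatment of equal detection probabilities applies this method, with a check that quantities are positive. With unequal detection probabilities, the linear solution can prescribe a negative quantity, so another argument is needed.

### 2.2 *Information Advantage*

Einy et al. (2002) ask whether the better informed of two Cournot firms with the same technology earns more. They show that it earns at least as much under constant returns to scale, and that this can fail otherwise. Comparing firms through their optimality conditions, without solving for equilibrium, is in the spirit of their work. Their theorem does not apply here, since costs are strictly convex and neither firm observes the other's signal.

### 2.3 *Participation in Information-Sharing Platforms*

Liu and Rahimian (2026) study participation with Gaussian signals when the platform can add privacy noise and information of its own. The closest work to ours is Çelik et al. (2026), to whom the model and the four statements above are due. We know of no other proof of those statements. Their paper also examines larger networks numerically, which we do not revisit.

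## 3 Problem Definition and Formulation

We use the two-firm, single-market model of Çelik et al. (2026). Throughout, $\{i,j\}=\{1,2\}$ and, as in their analysis,
$$
a,\ b,\ D,\ c_1,\ c_2>0,\qquad \omega,\ p_1,\ p_2\in(0,1).
$$

### 3.1 *Supply Chain Environment*

The market state $\theta\in\{0,1\}$ equals $1$, indicating a shock, with probability $\omega$. The demand intercept is $A=a+D\theta$, where $a$ is the market size and $D$ the shock magnitude. Quantities $q_1,q_2\ge0$ sell at the price
$$
P=A-b(q_1+q_2),
$$
which is not truncated at zero. Firm $i$ earns $Pq_i-c_iq_i^2$.

Firm $i$ observes a signal $s_i\in\{0,1\}$. If $\theta=0$, both signals are $0$. If $\theta=1$, they are independent, and $s_i=1$ with probability $p_i$. This detection probability is the firm's *information power*.

### 3.2 *Platform and Quantity Decisions*

Without the platform, in configuration $[0,0]$, Firm $i$ has type $z_i=s_i$. With it, in configuration $[1,1]$, both firms have type $z_i=\max\{s_1,s_2\}$. We write $\mathbb E_i=\mathbb E[\,\cdot\mid z_i]$.

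Each firm chooses a quantity for each of its types to maximize conditional expected profit. In each configuration $\vec V$, the Bayesian Nash equilibrium is unique (Lemma 1), and $\Pi_i(\vec V)$ denotes Firm $i$'s ex ante equilibrium profit.

### 3.3 *Participation Decision*

Participation is decided before any signal arrives. Firm $i$'s gain is
$$
\Delta_i=\Pi_i([1,1])-\Pi_i([0,0]),
$$
and the platform forms if both gains are nonnegative. To state the results, define
$$
k_i=2+\frac{2c_i}{b}>2,\qquad
\lambda_i=\frac{b+c_i}{(b+2c_i)^2},\qquad
\rho(t)=\frac{(1-\omega)t}{1-\omega t}.
$$
For $t\in(0,1)$, the function $\rho$ is strictly increasing and satisfies
$$
0<\rho(t)<t,\qquad 1-\rho(t)=\frac{1-t}{1-\omega t}. \tag{1}
$$

## 4 Equilibrium Analysis

We consider identical firms first and then allow them to differ. The proofs are given in Appendix C.

### 4.1 *Homogeneous Firms*

**Proposition 1 (Participation of identical firms).** *Let $p_1=p_2=p$ and $c_1=c_2=c$, and put $y=b/c$ and $k=2+2/y$. The platform forms if and only if*
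$$
(k+1)^2\ \ge\ (2-p)\bigl(2k+1+\rho(p)\bigr). \tag{2}
$$
*This is equivalent to at least one of the following:*

*(i)* $\displaystyle c\ge \frac{b}{2(1+\sqrt2)}$;

*(ii)* $\displaystyle p\ge \frac12\sqrt{\frac{8+13y}{y}}-\frac{4+3y}{2y}$;

*(iii)* $\displaystyle \omega\ge\frac{4+4y(1+p)-y^2(1-3p-p^2)}{p(3y+2)(2-y+2py)}$.

*Whenever the denominator in (iii) vanishes, (ii) holds.*

Conditions (i)–(iii) are those of Çelik et al. (2026, Proposition 1). Inequality (2) explains why frequent shocks favor participation: $\omega$ enters only through $\rho(p)$, which decreases in $\omega$.

### 4.2 *Heterogeneous Firms*

#### Firms with Equal Information Power

For $r\in[0,1]$, let
$$
g_i(r)=\frac{k_j-r}{k_1k_2-r^2}.
$$
This coefficient measures Firm $i$'s response to news about demand when the firms' types have correlation $r$.

**Proposition 2 (Gain under equal information power).** *If $p_1=p_2=p$, then for any costs,*
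$$
\Delta_i=\frac{k_i}{2b}\,\omega(1-\omega)D^2
\Bigl[\rho(2p-p^2)\,g_i(1)^2-\rho(p)\,g_i(\rho(p))^2\Bigr]. \tag{3}
$$
*In particular, the sign of $\Delta_i$ depends on neither $a$ nor $D$.*

The last assertion is Proposition 2 of Çelik et al. (2026).

#### Firms Ordered by Cost and Information Power

**Proposition 3 (Participation bottleneck).** *Suppose that $c_1\ge c_2$ and $p_1\ge p_2$, with at least one inequality strict. Then*
$$
\frac{\Delta_1}{\lambda_1}<\frac{\Delta_2}{\lambda_2}.
$$
*In particular, $\Delta_1\ge0$ implies $\Delta_2>0$.*

Setting $p_1=p_2$ gives Proposition 3 of Çelik et al. (2026), with the firms' labels exchanged. Setting $c_1=c_2$ gives their Proposition 4.

The idea is that Firm $i$ earns $\lambda_i\mathbb E[w_i^2]$, where $w_i=\max\{0,\mathbb E_iP\}$ is its price forecast, truncated at zero. On the platform, the two forecasts coincide. The bottleneck is therefore the firm whose forecast has the larger second moment *without* the platform. Better information spreads the forecast out. A higher cost does so as well, because the firm expands less after a signal and so offsets less of the price increase.

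## 5 Summary

We have proved the four participation propositions of Çelik et al. (2026) for two firms in one market. Their results on identical firms and on market size and shock magnitude follow from the classical linear solution. Their two bottleneck results are cases of one inequality between second moments of price forecasts, which holds whether or not a firm stops producing.

Proposition 3 does not rank the firms when the better-informed one has the lower cost. Another direction for future work is to compare forecasts in networks, where a firm's cost links its decisions across markets.

## Appendix A: Posterior Beliefs

A random variable with two values $u,v$ and mean $m$ has variance $(u-m)(m-v)$. We use this fact here and in Lemma 3.

Suppose Firm $i$'s type detects a shock with probability $t$, and let $X_i=\mathbb E_i\theta-\omega$. By Bayes' rule, $X_i=1-\omega$ when $z_i=1$, and $X_i=-\omega\rho(t)$ when $z_i=0$. Hence
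$$
\mathbb E X_i=0,\qquad \mathbb E[X_i^2]=\omega(1-\omega)\rho(t). \tag{4}
$$
Also, $\mathbb E[X_i\mid\theta]=\rho(t)(\theta-\omega)$, because the two sides agree at $\theta=0$ and both have mean zero.

Now let $p_1=p_2=p$. Set $r=\rho(p)$ in configuration $[0,0]$, where $t=p$. Set $r=1$ in configuration $[1,1]$, where $t=2p-p^2$. In both cases,
$$
\mathbb E_iX_j=rX_i,\qquad X_i\ge-\omega r. \tag{5}
$$
The equality follows from conditional independence of the signals in $[0,0]$, and from $X_1=X_2$ in $[1,1]$.

## Appendix B: Equilibrium Quantity Decisions

Write $x_i=bq_i$ and $w_i=(k_i-1)x_i$, so that $P=A-x_1-x_2$.

### B.1 *Best Responses and Profits*

**Lemma 1.** *In either configuration, there is a unique equilibrium. It is characterized by*
$$
k_ix_i=\max\{0,\mathbb E_i[A-x_j]\},\qquad i=1,2, \tag{6}
$$
*and it satisfies*
$$
w_i=\max\{0,\mathbb E_iP\},\qquad
\Pi_i=\frac{k_i}{2b}\mathbb E[x_i^2]=\lambda_i\mathbb E[w_i^2]. \tag{7}
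$$
*Moreover, $w_i>0$ when $z_i=1$.*

*Proof.* Firm $i$'s conditional profit is $\bigl(x_i\,\mathbb E_i[A-x_j]-k_ix_i^2/2\bigr)/b$. Its unique maximizer over $x_i\ge0$ is given by (6), and its maximum is $k_ix_i^2/(2b)$. Since $k_i>2$, the joint best-response map is a contraction in the maximum norm, so it has exactly one fixed point.

If $x_i>0$, then (6) gives $\mathbb E_iP=(k_i-1)x_i$. If $x_i=0$, it gives $\mathbb E_iP\le0$. This proves (7). Finally, (6) gives $x_j\le(a+D)/k_j<a+D$, so $\mathbb E_i[A-x_j]>0$ when $z_i=1$. ∎

### B.2 *Equilibrium under Equal Information Power*

**Lemma 2.** *If $p_1=p_2$, then in either configuration, with $r$ as in (5), the equilibrium is*
$$
x_i=g_i(1)(a+\omega D)+g_i(r)DX_i.
$$

*Proof.* The identity $k_ig_i(u)+ug_j(u)=1$, used at $u=1$ and $u=r$, together with (5), gives
$$
k_ix_i+\mathbb E_ix_j=a+\omega D+DX_i=\mathbb E_iA.
$$
On $[0,1]$, the function $u(k_j-u)$ increases and $k_1k_2-u^2$ decreases, so $rg_i(r)\le g_i(1)$. Since $X_i\ge-\omega r$, we get $x_i\ge g_i(1)a>0$. Thus (6) holds. ∎

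### B.3 *Price Forecasts under Private Information*

Consider the equilibrium in configuration $[0,0]$, with arbitrary costs and information powers. Superscripts $+$ and $-$ denote values with and without a signal. Define
$$
S=\mathbb E[P\mid\theta=1],\qquad m_i=\mathbb E w_i,\qquad
\alpha_i=\frac{\omega p_i}{1-\omega p_i},\qquad
\tau_i=\frac{k_i-1}{k_i-\rho(p_i)}\in(0,1).
$$

**Lemma 3.** *In configuration $[0,0]$,*
$$
w_i^+=m_i+\tau_i(S-m_i),\qquad w_i^-=m_i-\alpha_i\tau_i(S-m_i). \tag{8}
$$
*Consequently, $\mathbb E[w_i^2]=F_i(m_i)$, where*
$$
F_i(m)=m^2+\alpha_i\tau_i^2(S-m)^2.
$$

*Proof.* By Lemma 1, $w_i^+=\mathbb E[P\mid s_i=1]$. Conditioning on $s_i=1$ and conditioning on $\theta=1$ give the same intercept and the same distribution of the competitor's output. The two expected prices therefore differ only through Firm $i$'s own output:
$$
S-w_i^+=x_i^+-\mathbb E[x_i\mid\theta=1]=\frac{1-p_i}{k_i-1}(w_i^+-w_i^-).
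$$
Also, $w_i^+-m_i=(1-\omega p_i)(w_i^+-w_i^-)$. Combining these identities with (1) gives
$$
S-m_i=\Bigl(1+\frac{1-\rho(p_i)}{k_i-1}\Bigr)(w_i^+-m_i)=\frac{w_i^+-m_i}{\tau_i}.
$$
This is the first formula in (8). The second follows because $w_i$ has mean $m_i$. The variance of $w_i$ is then $(w_i^+-m_i)(m_i-w_i^-)=\alpha_i\tau_i^2(S-m_i)^2$. ∎

## Appendix C: Proofs of the Participation Results

We begin with the gain formula, which is used for Proposition 1. The proof of Proposition 3 is independent of both and uses only Lemmas 1 and 3.

### C.1 *Derivation of the Participation Gain*

*Proof of Proposition 2.* By Lemma 2, (4) and (7),
$$
\Pi_i=\frac{k_i}{2b}\Bigl[g_i(1)^2(a+\omega D)^2+g_i(r)^2D^2\omega(1-\omega)\rho(t)\Bigr].
$$
Here $(r,t)=(1,2p-p^2)$ with the platform, and $(r,t)=(\rho(p),p)$ without it. Subtraction gives (3). ∎

### C.2 *Participation Conditions and the Bottleneck*

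*Proof of Proposition 1.* Write $r=\rho(p)$ and $R=\rho(2p-p^2)$. For identical firms, $g_i(u)=1/(k+u)$. By (3), the platform forms exactly when $r/R\le(k+r)^2/(k+1)^2$. We have
$$
1-\frac rR=\frac{1-p}{(2-p)(1-\omega p)}=\frac{1-r}{2-p},
\qquad
1-\frac{(k+r)^2}{(k+1)^2}=\frac{(1-r)(2k+1+r)}{(k+1)^2}.
$$
Cancelling $1-r>0$ gives (2).

It remains to rewrite (2) as (i)–(iii). After multiplication by $y^2$, it reads $L(r)\ge0$, where
$$
L(u)=(3y+2)^2-(2-p)\,y\,(5y+4+yu).
$$
Let $N$ and $B$ be the numerator and denominator in (iii). Expansion gives $L(p)=N$ and $(1-\omega p)L(r)=N-\omega B$. As a quadratic in $p$,
$$
N=y^2p^2+y(3y+4)p+(4+4y-y^2).
$$
Its smaller root is negative, and its larger root is the threshold in (ii). Thus (ii) is equivalent to $N\ge0$. Condition (i) is equivalent to $4+4y-y^2\ge0$, so it implies (ii).

If $N\ge0$, then (ii) holds. So does (2), because $L$ is decreasing and $r<p$.

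If $N<0$, then (i) and (ii) fail. Since $N=(2+py)^2+y(4+3py-y)$, we have $y>4+3py$, and hence $B<0$. Therefore (2), which says $N-\omega B\ge0$, is equivalent to (iii). This also shows that $B=0$ can occur only when (ii) holds. ∎

*Proof of Proposition 3.* With the platform, the firms have the same type, so $w_1=w_2$ by (7). Hence
$$
\frac{\Delta_2}{\lambda_2}-\frac{\Delta_1}{\lambda_1}=F_1(m_1)-F_2(m_2), \tag{9}
$$
where the right side, and everything below, refers to configuration $[0,0]$.

The coefficient $\tau_i$ is strictly increasing in both $c_i$ and $p_i$, so the hypotheses give
$$
\alpha_1\ge\alpha_2>0,\qquad \tau_1>\tau_2>0. \tag{10}
$$
Since $w_i=\max\{0,\mathbb E_iP\}$ and $w_i^+>0$, we also have $m_i>0$ and
$$
m_i\ge\mathbb EP,\quad\text{with equality if } w_i^->0. \tag{11}
$$

First, $m_1\ge m_2$. Otherwise $m_2>m_1\ge\mathbb EP$, so $w_2^-=0$ by (11). Then (8) gives $S-m_2>0$, and (8) and (10) yield the contradiction
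$$
w_1^-=m_1-\alpha_1\tau_1(S-m_1)<m_2-\alpha_2\tau_2(S-m_2)=0.
$$

Second, $S\ne m_1$. Otherwise $w_1$ is a positive constant by (8), so $m_1=\mathbb EP$ by (11). Since $\mathbb EP\le m_2\le m_1$, we get $m_2=S=\mathbb EP$, and $w_2$ is constant too. But constant outputs give $S-\mathbb EP=(1-\omega)D>0$, a contradiction.

Finally, $F_2$ is convex, and (8) gives
$$
\tfrac12F_2'(m_2)=m_2-\alpha_2\tau_2^2(S-m_2)=(1-\tau_2)m_2+\tau_2w_2^-\ge0.
$$
Thus $F_2$ is nondecreasing on $[m_2,\infty)$, and
$$
F_1(m_1)>F_2(m_1)\ge F_2(m_2),
$$
where the strict inequality follows from (10) and $S\ne m_1$. By (9), this proves the proposition. ∎
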